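# How Long Until a Verdict? Exact Time Horizons for MITL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that cannot yet tell whether its specification holds is more useful if it can say how much time must pass before it might. Grosen, Kauffman, Larsen, and Zimmermann showed that such time-horizon verdicts are computable for deterministic timed Muller automata. This leaves out Metric Interval Temporal Logic (MITL), whose automata are nondeterministic.

We compute exact time horizons for all of future MITL, in the pointwise semantics over time-divergent words. For each fixed formula, they can be produced online in constant amortized time per event or query, with unit-cost arithmetic on timepoints. Comparing a horizon with a given deadline is 2EXPSPACE-complete when the formula is part of the input and numbers are in binary.

Our main tool is a compression theorem: for each MITL formula, every finite behavior is equivalent, in all contexts, to one of computably bounded duration. It makes arbitrarily nested deadline questions about verdicts decidable. For properties given by two complementary timed Büchi automata, horizons are still computable. However, they are NP-hard for a fixed property, and it is undecidable whether a verdict always remains reachable within a given time.

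## 1 Introduction

An online monitor sees a finite prefix of an execution and reports on a property of infinite executions. It returns ⊤ if all continuations satisfy the property, ⊥ if none does, and **?** otherwise [4]. The last verdict does not distinguish a violation that may be a millisecond away from one that cannot occur for an hour.

Time-horizon verdicts [13, 14] replace **?** by two numbers: the least time until ⊤ can be given, and the least time until ⊥ can be given. Grosen et al. [14] compute them for deterministic timed Muller automata (DTMA) by time-optimal reachability. However, MITL properties need not be deterministic (cf. [17]). They are monitored using two nondeterministic timed Büchi automata (TBA), one for the property and one for its complement [13].

Nondeterminism changes the problem. Suppose that an event $c$ has just occurred at time 0, and consider

$$\varphi = F_{[0,10]}a \ \vee\ (G_{[0,10]}\neg a \wedge F_{[0,30]}b).$$

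The first disjunct can be refuted after 10 time units, and the second immediately. Yet refuting $\varphi$ takes 30 time units, since an $a$ that refutes the second disjunct satisfies the first. In general, one continuation has to defeat all runs at once. The number of relevant runs is unbounded, because arbitrarily many events fit into one time unit. This is the situation that makes universality of timed automata undecidable [1].

**Our Contribution.** We consider future MITL in the pointwise semantics over time-divergent words, with no bound on the event rate.

1. **Compression** (Theorem 4). For each MITL formula there is a computable bound such that every observation is equivalent, in all contexts, to one whose duration is below that bound.
2. **Nested horizons** (Theorem 5). Time-horizon verdicts are computable for MITL. So is the least time to reach any condition built from verdicts, Boolean operations, and step- or time-bounded reachability. Nondeterministic timed automata can be model checked against these conditions.
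3. **Online monitoring** (Theorem 6). For each fixed formula or condition, the exact horizon can be maintained in constant amortized time, with unit-cost arithmetic.
4. **Complexity** (Theorem 7). With numbers in binary, comparing a time horizon with a deadline is 2EXPSPACE-complete, both for MITL and for complementary TBA.

For complementary TBA, horizons are computable as well (Theorem 1). But they are NP-hard to compute for a fixed property (Theorem 2), and one more quantifier causes undecidability (Theorem 3). Items 1–3 therefore need a feature of MITL beyond its closure under negation and its translation into TBA. Lemma 5 identifies that feature.

## 2 Preliminaries

A timed word over a finite alphabet $\Sigma$ is a sequence of events $(\sigma_1,\tau_1)(\sigma_2,\tau_2)\cdots$ with non-decreasing timestamps in $\mathbb R_{\ge0}$. Events may be simultaneous. All infinite timed words in this paper are time-divergent. A *property* is a set of such words, and complements are taken within them.

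An *observation* is a pair $o=(\rho,t)$, where $\rho$ is a finite timed word with no timestamp above $t\ge 0$. Its *duration* is $|o|=t$. If $z$ is an observation or an infinite timed word, then $oz$ is obtained by shifting $z$ by $|o|$ and appending it to $o$. Durations add. Observations may contain real timepoints, but those given to decision procedures are rational. All numbers are written in binary.

**Timed Automata.** We use TBA as in [1, 14]. Guards are conjunctions of constraints $x\sim c$ with $c\in\mathbb N$, and there are no silent transitions. A *state* consists of a location and a clock valuation. A run on $(\rho,t)$ reads $\rho$ and then waits until time $t$. The *reach set* of an observation contains the states in which its runs from initial states end. An automaton *accepts an observation* if its reach set contains a state with an accepting location.

For an automaton $\mathcal A$, we write $Q$ for its set of locations, $k$ for its number of clocks, $K\ge1$ for a bound on its constants, and $\|\mathcal A\|$ for its size. Two states are *similar* if they have the same location and each clock either has the same value in both or exceeds $K$ in both. Similar states allow the same sequences of delays and transitions.

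A *retiming* is an increasing bijection $h\colon\mathbb R\to\mathbb R$ with $h(t+1)=h(t)+1$ (cf. [5]). It preserves every comparison $t-t'\sim c$ with $c\in\mathbb Z$. Applying it to all event times and reset times therefore turns runs into runs.

**Proposition 1** ([1]). *TBA are effectively closed under union and intersection, in polynomial time for two automata. The states from which some infinite word is accepted form a union of regions, computable in time $2^{\mathrm{poly}(k,\log K,\log\|\mathcal A\|)}$.*

**Logic.** MITL formulas are given by

$$\varphi::=a\mid\neg\varphi\mid\varphi\vee\varphi\mid X_I\varphi\mid\varphi\,U_I\,\varphi,$$

where $a\in\Sigma$ and $I$ is a non-singular interval with endpoints in $\mathbb N\cup\{\infty\}$. At position $i$:

- $a$ holds if $\sigma_i=a$.
- $X_I\varphi$ holds if $\tau_{i+1}-\tau_i\in I$ and $\varphi$ holds at $i+1$.
- $\varphi\,U_I\,\psi$ holds if $\psi$ holds at some $j\ge i$ with $\tau_j-\tau_i\in I$, and $\varphi$ holds at $i,\dots,j-1$.

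We use $F_I$ and $G_I$ as usual and omit $I=[0,\infty)$. A formula is identified with the set of words that satisfy it at position 1.

**Proposition 2** ([2]; see [6, 7] for the pointwise semantics). *An MITL formula can be translated in doubly exponential time into an equivalent TBA whose number of clocks and whose constants are at most exponential in the size of the formula.*

**Monitoring.** For a property $L$, let $\mathrm{Good}(L)$ be the set of observations $o$ with $o\mu\in L$ for all infinite $\mu$. Let $\mathrm{Bad}(L)$ be the set of those with $o\mu\notin L$ for all $\mu$. These are the observations with verdict ⊤ and ⊥, respectively. Both sets are closed under extension.

**Definition 1** (Time Horizons). For a set $S$ of observations, let

$$\mathrm{dist}(o,S)=\inf\{|z| : oz\in S\},\qquad \inf\emptyset=\infty.$$

The time horizons of $L$ are $P^\top_L(o)=\mathrm{dist}(o,\mathrm{Good}(L))$ and $P^\bot_L(o)=\mathrm{dist}(o,\mathrm{Bad}(L))$.

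As in the examples of [14], horizons are measured from the current time. The infimum need not be attained. In the introductory example it is 30, although a $b$ can still arrive at time 30.

**Definition 2** (Horizon Conditions). Let $I$ be a possibly singular interval with endpoints in $\mathbb N\cup\{\infty\}$, and let $\ell\in\mathbb N\cup\{\infty\}$. Define

$$\langle I,\ell\rangle S=\{o : oz\in S\text{ for some }z\text{ with }|z|\in I\text{ and at most }\ell\text{ events}\}.$$

We omit $\ell=\infty$. A *horizon condition* is an expression built from sets $\mathrm{Bad}(\varphi)$, for MITL formulas $\varphi$, by Boolean operations and the operators $\langle I,\ell\rangle$.

Note that $\mathrm{Good}(\varphi)=\mathrm{Bad}(\neg\varphi)$. We call a property $L$ *strongly monitorable with time horizon* $d\in\mathbb N$ if every observation belongs to $\langle[0,d]\rangle(\mathrm{Good}(L)\cup\mathrm{Bad}(L))$.

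**Example 1.** The complement of $\langle[0,5]\rangle\mathrm{Bad}(\varphi)$ says that no violation can be reported during the next five time units. The condition $\mathrm{Bad}(\psi\wedge\varphi)\setminus\mathrm{Bad}(\psi)$ describes a violation of $\varphi$ under an assumption $\psi$, as in [9] with full observability. The monitorability notions of [14] use only $I=[0,\infty)$.

## 3 Shortening and Encoding Observations

We first collect three tools for arbitrary timed automata. The first shortens a run while preserving its exact source state and, up to similarity, its target state.

**Lemma 1.** *For every timed automaton one can compute $R\in\mathbb N$ with the following property. Suppose there is a run from $s$ to $s'$ on $z$, with $|z|\ge R$. Then there is a run from $s$ to a state similar to $s'$ on some $z'$ that satisfies $|z|-|z'|\in\{1,\dots,R\}$ and has no more events than $z$.*

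*Proof.* For $i=0,\dots,R$, consider the state at time $i$, before any event with timestamp $i$. Let $r_i(x)$ be $i$ minus the value of clock $x$, and let $C_i$ be the set of clocks with value at most $K$. Let $F$ consist of 0 and the fractional parts of all $r_0(x)$.

The *signature* at $i$ consists of:

- the location and the set $C_i$;
- the integers $\lfloor r_i(x)\rfloor-i$ for $x\in C_i$;
- the total preorder on $F\uplus C_i$ that compares the elements of $F$ and the fractional parts of the $r_i(x)$.

There are at most $R=|Q|(K+2)^k(2k+1)^{2k+1}$ signatures, so two times $i<j$ have the same one.

Hence some retiming $h$ fixes $F$ pointwise and maps the fractional part of $r_i(x)$ to that of $r_j(x)$, for every $x\in C_i$. It fixes all integers and all $r_0(x)$. Cut $z=z_1z_2z_3$ at times $i$ and $j$, and apply $h$ to the run on $z_1$. The result is a run on $h(z_1)$ that still starts in $s$. At its end, each $x\in C_i$ has value $i-h(r_i(x))=j-r_j(x)$, and all other clocks exceed $K$. This state is similar to the original state at time $j$. So we can take $z'=h(z_1)z_3$. ∎

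We will apply Lemma 1 to several runs at once, using a product automaton with disjoint copies of the clocks.

Next, we encode observations as untimed words by stacking their time units, following Ouaknine, Rabinovich, and Worrell [18]. We include proofs because we need simultaneous events and a specific size bound.

**Definition 3** (Codes). Let $0=f_0<\dots<f_r$ be the fractional parts of the timestamps of a finite timed word, together with 0. *Column* $i$ consists of the symbol $\#$, followed by the pairs $(\sigma,\lfloor\tau\rfloor)$ for all events $(\sigma,\tau)$ with fractional part $f_i$, in their original order. The *code* of the word is the concatenation of its columns.

To obtain $\mathrm{code}(o)$, we first append a marker event $\triangleleft$ at time $|o|$. To obtain $\mathrm{code}(o,z)$, we encode $oz$ with $\triangleleft$ at the end of $o$ and $\blacktriangleleft$ at the end of $z$.

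A set $S$ of observations is *regular* if membership depends only on the code and, for each $T\in\mathbb N$, one can compute a finite automaton for $\{\mathrm{code}(o):o\in S,\ |o|<T\}$.

The temporal order of events is recovered by comparing first their integer parts and then their positions in the code. Two words have the same code if and only if a retiming fixing 0 maps one to the other.

For durations below $T$, an automaton of size polynomial in $T$ and $|\Sigma|$ recognizes the well-formed codes of observations, or of pairs. It checks that integer parts do not decrease within a column, that only column 0 may contain no event, and that the markers are placed correctly. In particular, regular sets are closed under Boolean operations.

**Lemma 2.** *Let $Z$ be a union of regions of $\mathcal A$. The observations whose reach set meets $Z$ form a regular set. In particular, $\mathrm{Bad}(L(\mathcal A))$ is regular. For its complement and the bound $T$, a nondeterministic finite automaton can be constructed in time $2^{\mathrm{poly}(T,k,\log K,\log\|\mathcal A\|)}$.*

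*Proof.* Split a run on $o$ into pieces, one for each time unit $[n,n+1)$ with $n<T$. The finite automaton initially guesses:

- $\lfloor|o|\rfloor$ and the first location of each piece;
- the pairs $(n,x)$ such that piece $n$ resets clock $x$;
- the preorder, by fractional part, of time 0, time $|o|$, and the last reset belonging to each such pair.

It then simulates all pieces in parallel. This is possible because the events of one time unit occur in the code in temporal order. At each $\#$, it guesses whether the new column is the next class of the preorder. For each piece it stores the current location. For each piece and clock, it stores whether the latest reset in that piece occurred in the current column, in an earlier column, or not at all.

To evaluate $x\sim c$, it needs the integer part of the latest reset time of $x$, and the comparison of that reset's fractional part with the current one. If the current piece has reset $x$, the stored information supplies both. Otherwise, the reset is at time 0 or is the last reset of $x$ in an earlier piece, and the guesses supply both.

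The automaton verifies that the last resets and the marker occur where guessed. It also verifies that piece 0 starts in an initial location and that consecutive pieces fit together. The guesses and the last location determine the region of the final state, which must lie in $Z$.

A state of this automaton has $\mathrm{poly}(T,k,\log\|\mathcal A\|)$ bits. For the last two claims, take the set $Z$ from Proposition 1. ∎

Let $E_o$ be the set of reals whose fractional part belongs to a column of $\mathrm{code}(o)$. It contains $|o|$ and all integers. Write $\lfloor t\rfloor_o$ for the largest element of $E_o$ that is at most $t$. Given $S$, call $(n,i)$ a *candidate* for $o$ if $n+f_i=\lfloor|oz|\rfloor_o$ for some $z$ with $oz\in S$.

**Lemma 3.** *Let $S$ be regular.*

1. *If $I$ is bounded, then $\langle I,\ell\rangle S$ is regular.*
2. *For all $T,n\in\mathbb N$, one can compute a finite automaton that, for $|o|<T$, accepts $\mathrm{code}(o)$ with the $\#$ of column $i$ marked if and only if $(n,i)$ is a candidate.*
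3. *The number $|o|+\mathrm{dist}(o,S)$ is the least value $n+f_i$ of a candidate, or $\infty$ if there is none.*

*Proof.* For bounded total duration, finite transducers compute both $\mathrm{code}(oz)$ and $\mathrm{code}(o)$ from $\mathrm{code}(o,z)$. The first deletes $\triangleleft$ and renames $\blacktriangleleft$. The second guesses and verifies $\lfloor|o|\rfloor$, and deletes everything that is temporally after $\triangleleft$. Both remove columns that become empty, other than column 0. The second can also mark the last surviving $\#$ before $\blacktriangleleft$.

The conditions $|z|\in I$, "$z$ has at most $\ell$ events", and $\lfloor|oz|\rfloor=n$ are regular conditions on $\mathrm{code}(o,z)$. By the first transducer, so is $oz\in S$. Intersect the appropriate conditions and take the image under the second transducer. If $\mathrm{code}(o')=\mathrm{code}(o)$, then a retiming takes $(o,z)$ to a pair $(o',z')$ with the same code. The image therefore describes exactly the observations that have a suitable extension. This proves 1 and 2.

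For 3, let $oz\in S$. If $|oz|\notin E_o$, then retimings fixing $E_o$ pointwise move $|oz|$ arbitrarily close to $\lfloor|oz|\rfloor_o$. They fix $o$ and preserve membership in $S$. So rounding down to $E_o$ does not change the infimum. As $E_o$ is discrete, the infimum of the rounded values is a minimum. ∎

## 4 Time Horizons for TBA

In this section, a property is given by two TBA that are promised to be complementary. To compute $P^\top_L$, we use the automaton for $L$ to bound the search and the other automaton to carry it out.

**Theorem 1.** *Given TBA for $L$ and its complement, and an observation $o$, one can compute $P^\top_L(o)$ and $P^\bot_L(o)$.*

*Proof.* By symmetry, it suffices to consider $P^\top_L$. Let $\mathcal A$ accept $L$, and let $R$ be the constant of Lemma 1 for $|Q|$ copies of $\mathcal A$. Let $w$ be the event-free observation of duration $K+1$.

Suppose $oz\in\mathrm{Good}(L)$. Then $ozw\in\mathrm{Good}(L)$, and the reach set of $ozw$ has at most $|Q|$ states up to similarity. Choose a run for each. Applying Lemma 1 repeatedly to their parts on $z$ gives a $z'$ with $|z'|<R$ such that every state reached on $ozw$ is similar to one reached on $oz'w$. Thus $oz'w\in\mathrm{Good}(L)$.

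Consequently, $P^\top_L(o)$ is either infinite or smaller than $R+K+1$. The set $\mathrm{Good}(L)$ is regular, by Lemma 2 for the complement automaton. By Lemma 3, it remains to test the finitely many pairs $(n,i)$ with $n\le|o|+R+K+1$. ∎

For the negative results, we let the future of an observation inspect two columns of its past.

Let $\Gamma$ be an alphabet with a distinguished subset of *leading* letters, and add fresh letters $\mathsf{end},p,q$. A *table of height* $N\ge1$ is a finite timed word with strictly increasing timestamps, consisting of $\Gamma$-events in $[0,N)$ followed by $(\mathsf{end},N)$. Its leading letters must occur exactly at times $0,\dots,N-1$. *Row* $n<N$ consists of the events in $[n,n+1)$. The table is *aligned* if all rows have the same fractional parts.

Let $\mathcal D$ be a deterministic finite automaton that reads the letters of a table in temporal order, with some letters marked by $\hat p$ or $\hat q$. A table is *$\mathcal D$-valid* if it is aligned and $\mathcal D$ accepts it whenever one column is marked by $\hat p$ and one, possibly the same, by $\hat q$.

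**Lemma 4.** *From $\mathcal D$ one can construct, in polynomial time, TBA for a property $L_{\mathcal D}$ and its complement such that the following hold.*

1. *If $o$ does not begin with a table, then appending $p$ without delay yields the verdict ⊥.*
2. *Let $o$ begin with a table of height $N$, and let $|o|<N+1$. If the table is $\mathcal D$-valid, then $o$ has verdict ⊤. Otherwise, some extension of total duration $N+2$ has verdict ⊥.*
3. *If $o$ begins with a table of height $N$ and $|o|\ge N+2$, then its verdict is conclusive.*

*Proof.* Consider an infinite word beginning with a table of height $N$. Suppose the first $p$ in $[N+1,N+2)$ occurs at time $N+1+f$. Its *trail* consists of the events at times $N-1+f,\ N-2+f,\dots$, for as long as these exist. If there is no such $p$, the trail is empty. Mark the trail by $\hat p$, and define the marks $\hat q$ in the same way.

The word belongs to $L_{\mathcal D}$ if the marked table passes the following tests:

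- Every nonempty trail reaches row 0.
- If the $\hat p$-event is immediately followed by the $\hat q$-event within the last row, then this is so in every row.
- If the $\hat p$-event is last in the last row, then this is so in every row.
- If both trails are nonempty, then $\mathcal D$ accepts.

Words that do not begin with a table are outside $L_{\mathcal D}$.

Suppose the tests succeed for all placements of $p$ and $q$. By the first test, every fractional part of the last row occurs in every row. All rows start with fractional part 0, so the next two tests exclude any further events. The table is therefore aligned, and by the last test it is $\mathcal D$-valid. Conversely, a $\mathcal D$-valid table passes all tests. Claims 1–3 follow, since all placements are still possible before time $N+1$, and the placement is settled at time $N+2$.

It remains to construct the automata. The table format can be checked deterministically with two clocks. An automaton then guesses the marks $\hat p$ and verifies them as follows.

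- If there is no $p$ in $[N+1,N+2)$, there must be no marks, and nothing else is checked.
- Consecutive marks must be exactly one time unit apart. The last must be exactly two time units before the relevant $p$.
- Unless the earliest mark is in row 0, the automaton certifies that the trail cannot be prolonged. It guesses two consecutive events of the table and resets a clock at each. At the earliest mark, it checks that the first clock exceeds 1 and the second is below 1. If there are no marks, it performs this check at $p$, with 2 in place of 1.

The two events required in the last item exist and precede the check, because the table has an event at each of the times $0,\dots,N$. The marks $\hat q$ are handled in the same way. Thus exactly the correct marking can be verified, using a constant number of clocks.

The four tests form a deterministic finite automaton of polynomial size. Running it on the guessed marking gives a TBA for $L_{\mathcal D}$. Running its complement, and also accepting all words that do not begin with a table, gives the other TBA. ∎

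**Theorem 2.** *There is a fixed property $L$, accepted along with its complement by TBA, for which deciding $P^\top_L(o)\le1$ for a given observation $o$ is NP-hard.*

*Proof.* We reduce from 3-colorability. Let $\Gamma$ contain $0$, $1$, and three colors, each in a leading and a non-leading version. The automaton $\mathcal D$ checks that the last row consists of colors. If the marked columns are distinct and both carry 1 in some common row, it also checks that their colors in the last row differ. Put $L=L_{\mathcal D}$.

Take a graph with vertices $0,\dots,n-1$ and edges $e_0,\dots,e_{m-1}$. For each $j<m$ and each vertex $v$, let $o$ have an event at time $j+v/n$, labeled 1 if $v\in e_j$ and 0 otherwise. The events of vertex 0 are leading. End $o$ at time $m$ with a leading event of the first color.

If the graph is 3-colorable, we may assume that vertex 0 has the first color. Completing row $m$ with the coloring gives a valid table at time $m+1$, so $P^\top_L(o)\le1$.

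Conversely, if $P^\top_L(o)\le1$, then $oz\in\mathrm{Good}(L)$ for some $|z|<2$. By Lemma 4, $oz$ begins with a table. Its height must be $m+1$, and it is valid because $|oz|<m+2$. Its last row is a proper coloring. ∎

**Theorem 3.** *For properties given by complementary TBA, strong monitorability with time horizon 2 is undecidable. This holds even for properties that are strongly monitorable with time horizon 3.*

*Proof.* Fix a deterministic Turing machine. Let $\mathcal D$ check that every row is a configuration, that the first is initial on the empty tape, and that the last is halting. It also checks that each $\hat p$-symbol outside row 0 is correctly derived from the previous $\hat p$-symbol and that symbol's neighbors. A $\mathcal D$-valid table exists if and only if the machine halts.

Let $L$ consist of the words of $L_{\mathcal D}$ that have an event exactly three time units after the first $\mathsf{end}$. This extra condition is deterministic, so $L$ and its complement have TBA.

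If $o$ does not begin with a table, then ⊥ is reachable without delay. So let $o$ begin with a table of height $N$. If $|o|>N+3$, its verdict is conclusive. Otherwise, adding an event at time $N+3$ gives a conclusive verdict. Three time units therefore always suffice, and two suffice if $|o|\ge N+1$. By Lemma 4, two also suffice if $|o|<N+1$ and the table is invalid.

After a valid table, however, no conclusive verdict is possible before time $N+3$. Hence $L$ is strongly monitorable with time horizon 2 if and only if the machine does not halt. ∎

## 5 Time Horizons for MITL

A trail carries the identity of one event, out of arbitrarily many, arbitrarily far into the past. We now show that MITL cannot do this. Across any fixed, sufficiently long window, the future influences the past through only boundedly many bits.

Fix a finite set $\Phi$ of MITL formulas.

**Lemma 5** (Window Lemma). *One can compute an integer $W\ge1$ and a finite set $\Theta$ of types, with a type $\mathrm{tp}(\mu)\in\Theta$ assigned to each infinite timed word $\mu$, such that the following hold.*

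1. *Each $\varphi\in\Phi$ is a union of type classes.*
2. *For each $\theta\in\Theta$, one can compute a TBA $\mathcal A_\theta$ accepting the words of type $\theta$.*
3. *If $|y|\ge W$ and $\mathrm{tp}(y\mu)=\mathrm{tp}(y\mu')$, then $\mathrm{tp}(uy\mu)=\mathrm{tp}(uy\mu')$ for every observation $u$.*

*Proof.* First, rewrite the formulas so that every until has either a bounded interval or the interval $[0,\infty)$. For $c>0$, use

$$\begin{aligned}
\chi\,U_{(0,\infty)}\,\chi' &\equiv \chi\,U\,(\chi\wedge X_{(0,\infty)}(\chi\,U\,\chi')),\\
\chi\,U_{(c,\infty)}\,\chi' &\equiv G_{[0,c]}(\chi\wedge X(\chi\,U\,\chi')),\\
\chi\,U_{[c,\infty)}\,\chi' &\equiv G_{[0,c)}(\chi\wedge X(\chi\,U\,\chi')).
\end{aligned}$$

For the right-to-left direction of the last two equivalences, consider the last position in the range of $G$. It exists by time divergence.

Let $K\ge1$ bound all finite endpoints. Let $\mathrm{ht}(\psi)$ be the height of the syntax tree of $\psi$, with atoms at height 0, and let $m$ be the largest height. Put

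$$c_\psi=(m-\mathrm{ht}(\psi))K,\qquad W=mK+1.$$

The type of $\mu$ records which formulas of $\Phi$ it satisfies. It also records, for each subformula $\psi$, whether $\psi$ holds at the first position with timestamp greater than $c_\psi$. Claim 1 is immediate.

For $c\in\mathbb N$, a TBA can test an MITL formula at the first position with timestamp $>c$, or $\ge c$. It waits for that position and then starts the automaton of Proposition 2 as if the position had timestamp 0. Claim 2 follows by intersecting such tests for formulas and their negations.

For claim 3, let $j_\psi$ be the first position of $uy\mu$ with timestamp greater than $|u|+c_\psi$. As $c_\psi<W$, all earlier positions belong to $uy$, and $j_\psi$ is the same for $uy\mu'$. We prove by induction that $\psi$ has the same truth value in both words at all positions $i\le j_\psi$.

At $i=j_\psi$, this follows from $\mathrm{tp}(y\mu)=\mathrm{tp}(y\mu')$, since truth depends only on the suffix starting at $i$. Now let $i<j_\psi$, so that $\tau_i\le|u|+c_\psi$. Every direct subformula $\chi$ of $\psi$ satisfies $c_\chi\ge c_\psi+K$, and hence $j_\chi\ge j_\psi$. Atoms and Boolean connectives are immediate, which leaves three cases.

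- **$\psi=X_I\chi$.** By induction, $\chi$ agrees at $i+1$. If that position belongs to $uy$, the two delays are equal. Otherwise both are at least $W-c_\psi>K$, so both or neither belong to $I$.
- **$\psi$ is a bounded until.** Its truth at $i$ depends only on positions with timestamp at most $\tau_i+K$. These belong to $uy$, and both direct subformulas agree there by induction.
- **$\psi=\chi\,U\,\chi'$.** Its truth at $i$ is determined by the values of $\chi$ and $\chi'$ at $i,\dots,j_\psi-1$, together with the value of $\psi$ at $j_\psi$. All of these agree.

Finally, the types of $uy\mu$ and $uy\mu'$ inspect each $\psi$ at the same positions, none later than $j_\psi$. So the types are equal. ∎

Write $z\approx z'$ if $\mathrm{tp}(uz\mu)=\mathrm{tp}(uz'\mu)$ for all $u$ and $\mu$. This is a congruence for concatenation. Congruent observations can be exchanged anywhere in a word without affecting whether it satisfies a formula of $\Phi$.

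**Theorem 4** (Compression). *Given $\Phi$, one can compute $B\in\mathbb N$ such that every observation $z$ with $|z|\ge B$ is congruent to some $z'$ that satisfies $|z|-|z'|\in\{1,\dots,B\}$ and has no more events than $z$. In particular, every observation is congruent to one of duration less than $B$.*

*Given also a timed automaton $\mathcal M$, one can choose $B$ and $z'$ so that $\mathcal M$ accepts $z'$ whenever it accepts $z$.*

*Proof.* Let $n=|\Theta|$. Take the product of $n$ copies of the disjoint union of the $\mathcal A_\theta$. Let $R$ be a constant for which Lemma 1 holds for this product, both with and without $\mathcal M$ as a further factor. Put $B=2W+R$.

Write $z=y_1vy_2$ with $|y_1|=|y_2|=W$, so that $|v|\ge R$. Choose infinite words $\mu_1,\dots,\mu_n$ such that every type of the form $\mathrm{tp}(y_2\mu)$ equals some $\mathrm{tp}(y_2\mu_i)$.

For each $i$, fix an accepting run of $\mathcal A_{\mathrm{tp}(z\mu_i)}$ on $z\mu_i$. If $\mathcal M$ accepts $z$, fix such a run as well. Apply Lemma 1 to the parts of these runs on $v$. This gives a shorter $v'$, and we put $z'=y_1v'y_2$. All chosen runs can be completed as before. Hence $\mathcal M$ accepts $z'$ if it accepts $z$, and

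$$\mathrm{tp}(z'\mu_i)=\mathrm{tp}(z\mu_i)\quad\text{for all }i.$$

Now let $\mu$ be arbitrary, and choose $i$ with $\mathrm{tp}(y_2\mu)=\mathrm{tp}(y_2\mu_i)$. Applying Lemma 5 twice with the window $y_2$ gives

$$\mathrm{tp}(z'\mu)=\mathrm{tp}(z'\mu_i)=\mathrm{tp}(z\mu_i)=\mathrm{tp}(z\mu).$$

Both $z'\mu$ and $z\mu$ begin with $y_1$. Applying Lemma 5 with this window gives $\mathrm{tp}(uz'\mu)=\mathrm{tp}(uz\mu)$ for every $u$. ∎

The same bound $B$ works for quantifiers at every nesting depth. This reduces all horizon conditions to the bounded setting of Section 3. For use in the next section, we allow slightly more general atoms.

**Lemma 6.** *Let $S$ be built by Boolean operations and operators $\langle I,\ell\rangle$ from sets $\mathrm{Bad}(L)$, where each $L$ is a union of type classes. Then $S$ is regular and closed under $\approx$. Moreover, $\mathrm{dist}(o,S)$ is always either infinite or less than $B$.*

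*Proof.* The atoms are closed under $\approx$. All operations preserve this, because $\approx$ is a congruence. The claim about distances then follows by compressing an extension that reaches $S$.

The atoms are regular by Lemmas 2 and 5. Boolean operations and operators with bounded $I$ preserve regularity, the latter by Lemma 3. So let $I$ be unbounded, with left endpoint $c$. If $z$ witnesses $o\in\langle I,\ell\rangle S'$ and $|z|>c+B$, then Theorem 4 gives a congruent $z'$ with $c<|z'|\le|z|-1$ and no more events. This is again a witness. Repeating the step shows that

$$\langle I,\ell\rangle S'=\langle I\cap[0,c+B],\ell\rangle S',$$

and Lemma 3 applies. ∎

**Theorem 5.** *Let $S$ be a given horizon condition.*

1. *Given an observation $o$, one can decide whether $o\in S$ and compute $\mathrm{dist}(o,S)$.*
2. *Given a nondeterministic timed automaton $\mathcal M$, one can decide whether every observation accepted by $\mathcal M$ belongs to $S$.*

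*Proof.* Let $\Phi$ be the set of formulas occurring in $S$. By Lemma 6, $S$ is regular, which decides membership. By Lemmas 3 and 6, the distance is found by testing the pairs $(n,i)$ with $n\le|o|+B$.

If $\mathcal M$ accepts an observation outside $S$, then by Theorem 4 it accepts one of duration less than $B$. The observations accepted by $\mathcal M$ form a regular set by Lemma 2. Claim 2 thus reduces to emptiness of a finite automaton. ∎

**Corollary 1.** *For MITL, time-horizon verdicts are computable, and strong monitorability with a given time horizon is decidable.*

*Proof.* Apply Theorem 5. For the second claim, let $\mathcal M$ accept all observations. ∎

By Theorem 3, the second claim does not extend to complementary TBA.

## 6 Online Monitoring with Time-Horizon Verdicts

An online monitor receives events and queries in temporal order. A query supplies the current time and asks about the observation made so far. We count addition, subtraction, and comparison of timepoints as single steps, as in [12].

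**Theorem 6.** *For every horizon condition $S$, one can construct a deterministic monitor that answers each query with the exact value $\mathrm{dist}(o,S)$ and with whether $o\in S$.*

*It processes the first $n$ events and queries in $O(n)$ steps. It stores $O(1+e)$ numbers, where $e$ is the number of events in the last $W+1$ time units. The number $W$ and the implicit constants depend only on $S$.*

Taking $S=\mathrm{Good}(\varphi)$ and $S=\mathrm{Bad}(\varphi)$ gives exact time-horizon verdicts for every fixed MITL formula in constant amortized time.

*Proof.* Let $\Phi$ consist of the formulas in $S$. We summarize the distant past by finite information and maintain the code of the recent past incrementally.

*The distant past.* The monitor splits the observation as $o=uy$, with $|u|\in\mathbb N$ and $|y|<W+1$. It stores $y$ and a map $\kappa\colon\Theta\to\Theta$ satisfying

$$\mathrm{tp}(uy\mu)=\kappa(\mathrm{tp}(y\mu))\quad\text{for all }\mu.\tag{1}$$

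Initially, $u$ is empty and $\kappa$ is the identity. Extending $y$ preserves (1).

Obtain $S_\kappa$ from $S$ by replacing each $\varphi$ with the union of the classes $\theta$ for which the class $\kappa(\theta)$ is contained in $\varphi$. By (1) and induction on $S$, we have $uyz\in S$ if and only if $yz\in S_\kappa$, for all $z$. So it suffices to answer queries for $y$ and $S_\kappa$. There are finitely many sets $S_\kappa$, and Lemma 6 applies to each.

*Moving the window.* When $|y|$ reaches $W+1$, write $y=vy'$, where $|v|=1$ and $v$ contains the events with timestamp below 1. Let $L_{\theta,\theta'}$ consist of the words of type $\theta'$ whose events from time 1 onward, shifted by $-1$, form a word of type $\theta$. The tests in the proof of Lemma 5 give a TBA for this property.

Since $|y'|=W$, Lemma 5 shows that for each $\theta$ there is at most one $\theta'$ with $y\notin\mathrm{Bad}(L_{\theta,\theta'})$. Let $\gamma(\theta)$ be that type, or an arbitrary type if there is none. Then $\mathrm{tp}(vy'\mu)=\gamma(\mathrm{tp}(y'\mu))$ for all $\mu$. So replacing $(u,y,\kappa)$ by $(uv,y',\kappa\circ\gamma)$ preserves (1). By Lemma 2, $\gamma$ is found by running finitely many fixed automata on $\mathrm{code}(y)$.

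*Answering queries.* Let $\mathcal C$ be the disjoint union of the automata for all $S_\kappa$ and their candidate automata from Lemma 3. We use the bound $T=W+1$ and candidates with integer part at most $W+1+B$.

The *profile* of a factor of $\mathrm{code}(y)$ records the following for each pair of states of $\mathcal C$:

- whether the unmarked factor leads from the first state to the second;
- the least fractional part of a column such that marking its $\#$ within the factor makes the factor do so, or $\infty$ if there is none.

The profile of a concatenation is computed from the profiles of its two parts with a constant number of comparisons. By Lemmas 3 and 6, the profile of $\mathrm{code}(y)$, together with $\kappa$ and $|y|$, yields the answer to a query in constant time.

Store the code of the events of $y$ as two lists. The left list contains the columns whose fractional part is at most that of $|y|$, and the right list contains the others. Keep the profile of the left list and of every suffix of the right list. There are four operations.

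- As time passes, columns move from the front of the right list to the end of the left list.
- A new event is appended to the left list, preceded by $\#$ if its fractional part is new.
- A query temporarily inserts $\triangleleft$ in the same way and combines the profiles.
- Whenever $|y|$ reaches an integer, the window is moved if necessary, and both lists and their profiles are rebuilt in linear time.

An event remains stored for at most $W+1$ time units and causes constant work in each. The total work is therefore linear in the number of inputs plus the number of elapsed time units.

*Long silences.* Choose an integer $G>W+1$ exceeding all constants of the $\mathcal A_\theta$. All event-free observations of duration at least $G$ are congruent, because they lead from any state to similar states. The monitor can therefore stop its clock after $G$ time units without an event, and resume it at the next event. By Lemma 6, no answer changes. Now only $O(n)$ time units are processed. Since $G>W+1$, every stored event also lies within the last $W+1$ units of real time. ∎

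## 7 The Complexity of Time-Horizon Verdicts

Finally, we let the specification be part of the input. The *deadline problem* asks whether $P^\top_L(o)\le d$, for a given property $L$, observation $o$, and $d\in\mathbb N$. The version for $P^\bot_L$ is equivalent by complementation.

**Theorem 7.** *With numbers in binary, the deadline problem is 2EXPSPACE-complete, both for MITL and for properties given by complementary TBA. It is hard already for $o=(\varepsilon,0)$.*

*Proof.* **Upper bound.** Let $\mathcal A$ accept the complement of $L$, and let $T=\lceil|o|\rceil+d+1$. By Lemma 3, $P^\top_L(o)\le d$ if and only if some $z$ satisfies

$$oz\in\mathrm{Bad}(L(\mathcal A))\quad\text{and}\quad\lfloor|oz|\rfloor_o\le|o|+d.$$

The second condition implies $|oz|<T$.

Guess the code of a pair letter by letter, together with runs of the two transducers from Lemma 3. Check that the second transducer outputs $\mathrm{code}(o)$. Its marked column and the integer part of $\blacktriangleleft$ determine whether the inequality holds. Use the subset construction on the fly to check that the automaton of Lemma 2 for the complement of $\mathrm{Bad}(L(\mathcal A))$ rejects the output of the first transducer.

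This takes nondeterministic space $2^{\mathrm{poly}(T,k,\log K,\log\|\mathcal A\|)}$, apart from the input. All four parameters are at most exponential in the input size, also for MITL by Proposition 2. Savitch's theorem gives the upper bound.

**A tiling problem.** An instance consists of a finite set $\Lambda$ of tiles, a subset $\Lambda_0$, relations $\mathrm{Hor},\mathrm{Ver}\subseteq\Lambda^2$, tiles $\mathsf{init}\in\Lambda_0$ and $\mathsf{fin}$, and a number $N\ge2$ in binary. A solution is a finite sequence $a_0a_1\cdots$ that starts with $\mathsf{init}$ and contains $\mathsf{fin}$. Wherever the indices exist, it must satisfy

$$a_i\in\Lambda_0\iff 2^N\mid i,\qquad(a_i,a_{i+1})\in\mathrm{Hor},\qquad(a_i,a_{i+2^N})\in\mathrm{Ver}.$$

This is corridor tiling of doubly exponential width. It is 2EXPSPACE-hard by the usual encoding: concatenate the configurations of a deterministic Turing machine, each of length $2^N$, and take triples of consecutive symbols as tiles, with extra copies to spell out the initial configuration.

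We represent a solution by $N$ aligned rows in which each event carries a tile and a bit. Column $i$ represents the tile $a_i$ in its row 0. Its bits form an address $b_i<2^N$, with the least significant bit in row 0. We require the following for all columns $i$ and $j$:

- **(T1)** $a_0=\mathsf{init}$, and $\mathsf{fin}$ occurs in row 0.
- **(T2)** $a_i\in\Lambda_0$ if and only if $b_i=0$.
- **(T3)** If $j=i+1$, then $(a_i,a_j)\in\mathrm{Hor}$ and $b_j=(b_i+1)\bmod 2^N$.
- **(T4)** If $i<j$, $b_i=b_j$, and at most one of $a_{i+1},\dots,a_j$ lies in $\Lambda_0$, then $(a_i,a_j)\in\mathrm{Ver}$.

Conditions T1–T3 force $b_i=i\bmod2^N$. The premise of T4 then says exactly that $j=i+2^N$. So such rows exist if and only if the instance has a solution.

**Lower bound for TBA.** A deterministic finite automaton $\mathcal D$ of polynomial size checks T1–T4 for two marked columns. It stores two tiles and constantly many bits, and compares the addresses row by row.

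Let $L$ consist of the words of $L_{\mathcal D}$ whose first $\mathsf{end}$ is at time $N$. One more clock gives TBA for $L$ and its complement. A valid table of height $N$ witnesses $P^\top_L(\varepsilon,0)\le N$. Conversely, this inequality yields a good observation of duration below $N+1$. By Lemma 4, it begins with a valid table, whose height is $N$.

**Lower bound for MITL.** Here we select a column by a periodic sequence of later events. Each letter consists of a tile and three flags $\mathsf{one},p,q$. Tiles, flags, and $\Lambda_0$ abbreviate the corresponding disjunctions of letters. We measure time from the first event. Put $c=N+1$ and

$$\begin{aligned}
\mathsf{probe}_p&=F_{[c,c+1)}p\ \wedge\ G_{[c,\infty)}\big(p\to(\neg F_{(0,1)}p\wedge F_{(0,1]}p)\big),\\
\hat p&=F_{[c,c+1)}p\ \wedge\ \neg F_{(c,c+1)}p.
\end{aligned}$$

The first formula says that, for some $f\in[0,1)$, the times from $c$ onward at which $p$ occurs are exactly $c+f,\ c+f+1,\dots$. In that case, $\hat p$ holds exactly at the positions with fractional part $f$. Define $\mathsf{probe}_q$ and $\hat q$ in the same way, with fractional part $g$.

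We use the abbreviations $\Diamond=F_{[0,1)}$, $\Box=G_{[0,N)}$, and $\Box'=G_{[0,N-1)}$, as well as

$$\begin{aligned}
\mathsf{rel}(Y)&=\textstyle\bigvee_{(a,b)\in Y}\big(\Diamond(\hat p\wedge a)\wedge\Diamond(\hat q\wedge b)\big),\\
\mathsf{flip}&=\mathsf{one}\leftrightarrow X\neg\mathsf{one},\\
\mathsf{inc}&=\Diamond(\hat p\wedge\mathsf{flip})\wedge\Box'\big(\hat p\to((\mathsf{one}\wedge X\neg\mathsf{one})\leftrightarrow F_{(0,1]}(\hat p\wedge\mathsf{flip}))\big),\\
\mathsf{less}&=\Diamond\hat p\wedge\Diamond\hat q\wedge\big(\neg\hat q\,U\,(\hat p\wedge\neg\hat q)\big),\\
\mathsf{same}&=\Box\big(\hat p\to(\mathsf{one}\leftrightarrow(\neg\hat q\,U\,(\hat q\wedge\mathsf{one})))\big),\\
\mathsf{two}&=\Diamond\big(\hat p\wedge X(\neg\hat q\,U\,(\Lambda_0\wedge\neg\hat q\wedge X(\neg\hat q\,U\,\Lambda_0)))\big).
\end{aligned}$$

Let $\mathsf{ok}$ be the conjunction of the following formulas:

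$$\begin{aligned}
&\Box X_{(0,\infty)}\mathsf{true}\ \wedge\ (F_{[0,N)}\hat p\to\Diamond\hat p)\ \wedge\ \Box'(\hat p\to F_{(0,1]}\hat p), &&\text{(F0)}\\
&\mathsf{init}\wedge\Diamond\mathsf{fin}, &&\text{(F1)}\\
&\Diamond\hat p\to\big(\Diamond(\hat p\wedge\Lambda_0)\leftrightarrow\Box(\hat p\to\neg\mathsf{one})\big), &&\text{(F2)}\\
&\big(\neg\hat q\wedge\Diamond(\hat p\wedge X\hat q)\big)\to\big(\mathsf{rel}(\mathrm{Hor})\wedge\mathsf{inc}\big), &&\text{(F3)}\\
&(\mathsf{less}\wedge\mathsf{same}\wedge\neg\mathsf{two})\to\mathsf{rel}(\mathrm{Ver}). &&\text{(F4)}
\end{aligned}$$

Formula F0 holds for all $f$ if and only if the events in $[0,N)$ have distinct timestamps and form $N$ aligned rows. Given this, F1–F4 express T1–T4 for the columns $i$ and $j$ selected by $f$ and $g$:

- In F3, the conjunct $\neg\hat q$ excludes column 0, so the premise says $j=i+1$. The formula $\mathsf{inc}$ says that bit 0 flips, and that bit $n+1$ flips exactly if bit $n$ changes from 1 to 0.
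- In F4, $\mathsf{less}$ says $i<j$. Then $\mathsf{same}$ says $b_i=b_j$, and $\mathsf{two}$ says that at least two of $a_{i+1},\dots,a_j$ lie in $\Lambda_0$.
- If a column needed by one of F2–F4 does not exist, the premise of that formula is false.

Let $\varphi=(\mathsf{probe}_p\wedge\mathsf{probe}_q)\to\mathsf{ok}$. Its size is polynomial in the instance.

If the instance has a solution, its rows form an observation of duration $N$. No continuation changes the events in $[0,N)$, so every continuation satisfies $\varphi$. Thus $P^\top_\varphi(\varepsilon,0)\le N$.

Conversely, this inequality yields some $o\in\mathrm{Good}(\varphi)$ with $|o|<N+1=c$. By appending an event if necessary, we may assume that $o$ contains one. For arbitrary $f,g\in[0,1)$, extend $o$ by just the events required by the two probes. All these words have the same events in $[0,N)$, and all satisfy $\mathsf{ok}$. These events therefore represent a solution. ∎

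## 8 Related Work

Time-horizon verdicts were introduced as time-predictive monitoring in [13]. The closest work is [14], which proves them computable for DTMA and shows that monitorability is undecidable for a single TBA. We know of no earlier exact algorithm, or matching complexity bounds, for time horizons of MITL or complementary TBA.

Amara et al. [3] characterize monitorable fragments of timed logics, under a different notion of monitorability. Cassez and Grastien [8] study how early an inevitable event of a partially observed timed system can be predicted. Horizon conditions evaluate their formulas from the start of the execution, as does the untimed memoryful logic of Kupferman and Vardi [16].

Ouaknine, Rabinovich, and Worrell [18] developed the theory of time-bounded verification and proved time-bounded language inclusion 2EXPSPACE-complete. Lemmas 2 and 3 and our upper bound adapt their approach. Their results assume a given time bound, whereas Theorem 4 derives one. Our lower bounds hold for specification formalisms whose inclusion problem is decidable even without a time bound.

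Encoding computations by events at unit distance goes back to Alur and Dill [1]. Letting a continuation expose errors in a prefix is familiar from the EXPSPACE-hardness of LTL liveness [10]. Remembering initial clock values, as in Lemma 1, is related to techniques for the reachability relation of timed automata [11].

Ho, Ouaknine, and Worrell [15] separate bounded from unbounded temporal operators in order to monitor informative prefixes, which need not include all good and bad prefixes. Lemma 5 is a semantic relative of their separation. Grez et al. [12] obtain constant amortized time for acceptance by one-clock timed automata. Theorem 6 covers all MITL formulas, whatever number of clocks they need, and also returns horizons. Its two lists use the standard two-stack technique for sliding-window aggregation (see [19]).

## 9 Conclusion

Exact time-horizon verdicts can be computed for all of pointwise future MITL over time-divergent words. For a fixed formula, they need only constant amortized time with unit-cost arithmetic. The underlying reason is that MITL transmits boundedly many bits across a sufficiently long window, so every observation has an equivalent of bounded duration. Complementary TBA suffice to compute horizons. They do not suffice to decide nested horizon questions or, unless P = NP, to compute horizons in time polynomial in the observation.

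The constants in Theorem 6 are very large, and Theorem 7 shows that a high cost in the formula is unavoidable in the worst case. Finding useful fragments with small horizon monitors is thus a natural next step. We also leave open the exact complexity of strong monitorability with a time horizon for MITL, and the extension of our results to past operators.
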